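# Multi-step branching splitting under cost constraint: the exact price of learning many levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study branching splitting in the Bernoulli model with $n$ transitions whose probabilities are only known to lie in a fixed interval $[a,b]\subset(0,1)$. The simulation runs in phases. Each phase starts from the origin, with splitting numbers chosen from the earlier phases and then kept fixed. For an unlimited number of phases, we determine the minimax relative mean square error as $n\to\infty$ when the mean cost is at most
$$c\,\frac{(1-a)\log(b/a)}{4a}\,\frac{n^3}{\log n}.$$
The error tends to $1-3c$ if $c\le 1/3$. It is equivalent to the worst-case relative variance of perfectly tuned splitting if and only if $c\ge 4/\pi^2$, and between these two values it is larger by an explicit factor. With a fixed number $k$ of phases, the least budget giving a prescribed error below 1 is $(b/a)^{(1+o(1))n/k}$.

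## 1. Introduction

Crude Monte Carlo simulation cannot estimate a very small probability at a reasonable cost. Splitting methods avoid the difficulty by approaching the rare event $L$ through nested events
$$L=L_n\subset L_{n-1}\subset\dots\subset L_1 .$$
Then $\mathbb P(L)=P_1\cdots P_n$, where none of the transition probabilities $P_j=\mathbb P(L_j\mid L_{j-1})$ is small and $L_0$ is the sure event. The number of levels is thus of the order of $|\log\mathbb P(L)|$.

In branching splitting, also called fixed splitting, a particle that reaches $L_j$ is replaced by $R_j$ copies. Lagnoux [10] computed the numbers $R_j$ that minimize the variance for a given mean cost. With them, a cost of order $n^2$ gives a bounded relative error. They depend on the unknown $P_j$, however, and a systematic error in the $R_j$ makes the cost or the variance exponential in $n$; see Glasserman et al. [6] and Dean and Dupuis [3].

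Lagnoux-Renaudie [12] therefore proposed a two-step algorithm, in which a first phase supplies the splitting numbers of a second. For fixed $n$ and a budget $C\to\infty$, it attains the optimal variance to first order, with a learning phase of size of order $C^{2/3}$. The conclusion of [12] suggests using more phases and leaves the gain unquantified. That question is our starting point.

Pilot runs also appear in later work on splitting [7], [13]. Repeating them so as to penetrate a little further each time is a familiar practice in radiation transport [2]. There is also a literature on adaptive allocation for a product of means [8], [16], but there each factor can be sampled directly. We know of no earlier lower bound on the total cost of learning splitting numbers by repeated runs from the origin.

We let $n\to\infty$, assume as in [12] that the $P_j$ lie in a known interval $[a,b]$, and take the worst case of both the mean cost and the relative mean square error. We prove the following.

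* With $k=o(n/\log n)$ phases, the least budget for a prescribed error below 1 is $(b/a)^{(1+o(1))n/k}$. At this scale, the best two-step algorithm takes the square root of the cost of one step.
* With any number of phases, the least budget is of order $n^3/\log n$, rather than $n^2$.
* On the scale $n^3/\log n$ the minimax error has an explicit equivalent, with two thresholds. Consistent estimation becomes possible at the first. At the second, which is $12/\pi^2$ times larger, the worst-case variance of perfectly tuned splitting is recovered.

The order $n^3/\log n$ has a simple explanation. Bringing a population to level $j$ costs about $j^2$ per arrival, even with ideal splitting numbers. Beyond the explored levels, the population may die out or explode within about $\log n$ levels. So about $n/\log n$ arrivals have to be paid for.

These bounds concern phases that restart from the origin with fixed splitting numbers. They do not apply to fixed effort splitting [4], [14], which resets the population at each level and needs a budget of order $n^2$ only. Our results thus separate fixed effort from every multi-step branching scheme by a factor of order $n/\log n$.

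Section 2 defines the model and Section 3 collects three lemmas. Section 4 contains the main result and the optimal algorithm. Section 5 treats a limited number of phases, and phases that may be abandoned. Section 6 concludes. The longer proofs are in the appendices.

## 2. Previous results and general settings

### 2.1. Known transition probabilities

A *trial of rank $j$* is an attempt to go from $L_{j-1}$ to $L_j$. It has unit cost and succeeds with probability $P_j$, independently of the past. In the notation of [12], $n=M+1$. We fix $0<a<b<1$, assume that $P=(P_1,\dots,P_n)\in[a,b]^n$, and put
$$p_j=P_1\cdots P_j,\qquad \sigma_j=\frac{1-P_j}{P_j},\qquad \sigma=\frac{1-a}{a},\qquad \lambda=\log\frac ba,\qquad \Gamma_n=\frac{\sigma\lambda}{4}\,\frac{n^3}{\log n}.$$

A branching run that makes on average $\mu_j$ trials of rank $j$ estimates $p_n$ with relative variance $\sum_j\sigma_j/\mu_j$. If integrality is ignored, the minimum for a mean cost $C$ is $(\sum_j\sqrt{\sigma_j})^2/C$; see [10]. The largest value of this minimum over $[a,b]^n$ is
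$$\sigma n^2/C, \tag{2.1}$$
which is our benchmark.

### 2.2. The multi-step branching splitting model

A *phase* begins with the choice of real numbers $R_0,\dots,R_{n-1}\ge0$, where $R_0$ is the mean initial population. Put $Z_0=1$. For $j=1,\dots,n$ in turn, an integer $K_j\ge 0$ is drawn, $K_j$ trials of rank $j$ are run, and $Z_j$ of them succeed. The only requirement on the draw is
$$\mathbb E(K_j\mid\text{everything that precedes the draw})=R_{j-1}Z_{j-1}. \tag{2.2}$$
This covers integer splitting numbers, Russian roulette, and the randomization of noninteger splitting numbers (compare [11]). Given the past at the start of the phase, the mean of $K_j$ is
$$\mu_j=R_0\cdots R_{j-1}\,p_{j-1}. \tag{2.3}$$
We call the phase *rounded* if $K_j=\lfloor R_{j-1}Z_{j-1}+U_j\rfloor$, with independent $U_j$ uniform on $[0,1)$. Our upper bounds use only rounded phases.

An *algorithm* runs an almost surely finite number of phases and returns an estimate $\hat P$. The splitting numbers, the decision to stop and the estimate may depend on the whole record so far and on fresh randomness, but not on $P$. Let $T_j$ be the total number of trials of rank $j$. The algorithm has *budget* $C$ if $\mathbb E_P\sum_jT_j\le C$ for every $P\in[a,b]^n$. Its *risk* is
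$$\sup_{P\in[a,b]^n}\mathbb E_P\big(\hat P/p_n-1\big)^2 .$$
We write $\mathcal R_n(C)$ for the infimum of the risk over algorithms with budget $C$. The estimate $0$ shows that $\mathcal R_n(C)\le1$.

**Remark 2.1.** Estimates may be biased, may pool all the phases, and may use frequencies truncated to $[a,b]$ as in [12]. Condition (2.2) excludes correcting the population of a running phase according to its observed size.

All limits are taken as $n\to\infty$. The symbols $O$ and $o$ are uniform in $P$ and in the ranks. They may depend on $a$, $b$ and other fixed parameters. Integrals without limits are over $[0,1]$, and for a function $g$ we write $G(y)=\int_0^yg$.

## 3. Mathematical tools

The first two lemmas concern one phase, conditionally on the past. Their proofs adapt the reciprocal generating function method of Agresti [1] and Kersting [9] to condition (2.2), under which particles need not reproduce independently.

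**Lemma 3.1.** *In any phase, for $1\le i\le n$,*
$$\mathbb P(Z_i\ge1)\le 2\Big(\sum_{j\le i}\frac{\sigma_j}{\mu_j}\Big)^{-1}, \tag{3.1}$$
*where the right-hand side is 0 if some $\mu_j$ in the sum vanishes. Consequently, for all $g_1,\dots,g_i\ge0$,*
$$\sum_{j\le i}g_j^2\mu_j\ \ge\ \frac12\Big(\sum_{j\le i}g_j\sqrt{\sigma_j}\Big)^2\,\mathbb P(Z_i\ge1). \tag{3.2}$$

**Lemma 3.2.** *Consider a rounded phase with $\mu_1,\dots,\mu_i>0$.*

1. *The sequence $(K_j/\mu_j)_{j\le i}$ is a martingale with mean 1 and variance at most $v=\sum_{j\le i}\big(\sigma/\mu_j+1/(4\mu_j^2)\big)$. Hence, for $t>0$,*
$$\mathbb P(K_i\ge1)\ge\frac1{1+v},\qquad \mathbb P\big(K_j\ge(1-t)\mu_j\text{ for all }j\le i\big)\ge1-\frac v{t^2}.$$
2. *Fix $\varepsilon,\kappa>0$. If $\mu_j\ge\kappa n$ for $j\le i$ and $\sum_{j\le i}\sigma_j/(2\mu_j)\le1/\varepsilon$, then*
$$\mathbb P\big(Z_i\ge \mathbb E Z_i/\log n\big)\ge1-e^{-\varepsilon}-o(1).$$

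For each $j$ we may generate in advance an i.i.d. Bernoulli$(P_j)$ sequence, and use its successive terms as the outcomes of the trials of rank $j$. Let $\bar P_j(m)$ be the mean of its first $m$ terms, and put $Q_j(m)=\bar P_j(m)\vee(a/2)$. For deterministic sample sizes these variables are independent across ranks, whatever the algorithm does.

**Lemma 3.3.** *Fix $\beta>0$. Let $m_1,\dots,m_i$ be deterministic positive integers with $\sum_j1/m_j\le n^{-\beta}$, and let*
$$\Delta=\max_{0\le j\le i}\Big|\sum_{l\le j}\log\frac{P_l}{Q_l(m_l)}\Big| .$$
*Then $\mathbb E(e^{3\Delta};\,\Delta>1/\log n)=O(n^{-10})$.*

*Proof of Lemmas 3.1–3.3.* See Appendix A.

## 4. Asymptotically optimal algorithm

### 4.1. Asymptotic bounds for the cost and the risk

**Theorem 4.1.** *Fix $c>0$. For each $n$, consider an algorithm with budget $c\Gamma_n$ and risk $\rho_n$.*

1. *We have $\liminf\rho_n\ge1-3c$.*
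2. *Let $f,g\ge0$ be continuous on $[0,1]$, with $f^2+g^2=1$ and $\int G^2<c$. Then*
$$\liminf\ \frac{\Gamma_n}{\sigma n^2}\,\rho_n\ \ge\ \frac{(\int f)^2}{c-\int G^2}.$$

*Proof.* See Appendix B.

In the converse below, the function $A$ describes how the trials are distributed over the ranks.

**Theorem 4.2.** *Let $A$ and $g$ be continuous on $[0,1]$, with $A>0$ on $[0,1]$ and $g>0$ on $[0,1)$. Suppose that*
$$A(x)g(x)\ge\int_x^1G(y)\,dy,\qquad 0\le x\le1. \tag{4.1}$$
*For every $c>\int A$ and all large $n$, there is an algorithm with budget $c\Gamma_n$ whose estimate is unbiased and whose risk is at most*
$$(1+o(1))\,\frac{\sigma n^2}{\Gamma_n}\int\frac1A .$$
*Its phases are rounded, and their mean number is $O(n/\log n)$.*

*Proof.* The algorithm is given in Section 4.3 and analyzed in Appendix C.

### 4.2. Optimization of the bounds

For $\tau>0$ and $r=0,1,2$, put
$$I_r=I_r(\tau)=\int_0^\tau\frac{\cosh^r s\;ds}{\sqrt{2(\cosh\tau-\cosh s)}},\qquad c(\tau)=\frac{I_2}{I_1^3}.$$
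Define $t=t(x)$, which decreases from $\tau$ to $0$ on $[0,1]$, by
$$1-x=\frac1{I_1}\int_0^{t}\frac{\cosh s\;ds}{\sqrt{2(\cosh\tau-\cosh s)}},$$
and let $A_\tau=I_1^{-2}\cosh t$, $g_\tau=\tanh t$ and $f_\tau=1/\cosh t$.

**Lemma 4.1.** *The pair $(A_\tau,g_\tau)$ satisfies (4.1) with equality, and*
$$\int A_\tau=c(\tau),\qquad \int\frac1{A_\tau}=\frac{(\int f_\tau)^2}{c(\tau)-\int G_\tau^2}=I_0I_1. \tag{4.2}$$
*The map $\tau\mapsto c(\tau)$ is a decreasing homeomorphism from $(0,\infty)$ onto $(1/3,4/\pi^2)$.*

*Proof.* Changing variables from $x$ to $t$ gives
$$G_\tau(x)=\frac{\sqrt{2(\cosh\tau-\cosh t)}}{I_1},\qquad \int_x^1G_\tau=\frac{\sinh t}{I_1^2}=A_\tau(x)g_\tau(x).$$
It also gives $\int A_\tau=I_2/I_1^3$, $\int 1/A_\tau=I_0I_1$ and $\int f_\tau=I_0/I_1$. By Fubini's theorem, $\int G_\tau^2=\int A_\tau g_\tau^2$. Hence $c(\tau)-\int G_\tau^2=\int A_\tau f_\tau^2=I_0/I_1^3$, which proves (4.2).

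Each $I_r$ is continuous and tends to $\pi/2$ as $\tau\to0$. As $\tau\to\infty$, the substitution $z=\sinh s/\sinh\tau$ and dominated convergence give $I_1\sim(2\sinh\tau)^{1/2}$ and $I_2\sim\frac13(2\sinh\tau)^{3/2}$. So $c(\tau)$ has limits $4/\pi^2$ and $1/3$, and it remains to prove injectivity.

For continuous $g$ and $y<1$, the Cauchy–Schwarz inequality gives $G(y)^2\le G_\tau(y)\int_0^yg^2/g_\tau$. Integrating yields $\int G^2\le\int A_\tau g^2$; this is the classical Schur test. If $c(\tau)=c(\tau')$, it follows that
$$\int\frac1{A_{\tau'}}=\frac{(\int f_{\tau'})^2}{c(\tau)-\int G_{\tau'}^2}\le\frac{(\int f_{\tau'})^2}{\int A_\tau f_{\tau'}^2}\le\int\frac1{A_\tau}.$$
By symmetry equality holds, so $A_\tau f_{\tau'}$ is constant. Comparing its values at $0$ and $1$ gives $\tau=\tau'$. ∎

We may therefore define
$$\Phi(c)=\frac{I_0(\tau)I_2(\tau)}{I_1(\tau)^2}\ \text{ if } c=c(\tau)\in\Big(\frac13,\frac4{\pi^2}\Big),\qquad \Phi(c)=1\ \text{ if } c\ge\frac4{\pi^2}.$$
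This function is continuous on $(1/3,\infty)$. It is strictly larger than 1 on $(1/3,4/\pi^2)$, by the Cauchy–Schwarz inequality. It tends to infinity as $c\downarrow1/3$, because $I_0\ge\tau/\sqrt{2\cosh\tau}$.

**Theorem 4.3.** *In the model of Section 2.2, fix $c>0$ and let $C=c\Gamma_n$. Then*
$$\mathcal R_n(C)\to1-3c\quad\text{if } c\le\tfrac13,\qquad\qquad \mathcal R_n(C)\sim\Phi(c)\,\frac{\sigma n^2}{C}\quad\text{if } c>\tfrac13 .$$
*For $c>1/3$ the equivalent is attained by unbiased estimates. In particular, the benchmark (2.1) is asymptotically attained if and only if $c\ge4/\pi^2$.*

*Proof.* The lower bounds follow from Theorem 4.1. In its second part we take $(f_\tau,g_\tau)$ if $c=c(\tau)$, and $(f,g)=(1,0)$ if $c\ge4/\pi^2$.

For the upper bound, first let $1/3<c'<c$. If $c'=c(\tau)$, apply Theorem 4.2 to $(A_\tau,g_\tau)$. If $c'\ge4/\pi^2$, apply it to $A\equiv c'$ and $g(x)=\cos(\pi x/2)$, for which $\int_x^1G=4g(x)/\pi^2$. In both cases $\int1/A=\Phi(c')/c'$. Now let $c'\uparrow c$.

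Finally let $c\le1/3<c'$. With probability $c/c'$, run an algorithm with budget $c'\Gamma_n$ and vanishing risk. Otherwise return $0$. The budget is $c\Gamma_n$ and the risk is $1-c/c'+o(1)$. Let $c'\downarrow1/3$. ∎

**Remark 4.1.** The cheapest exploration corresponds to $g\equiv1$. It distributes the trials according to $(1-x^2)/2$, whose integral is $1/3$, and so neglects the last levels. Worst-case estimation calls for a uniform distribution. Exploration fits within a uniform distribution once $c$ reaches the best constant in Wirtinger's inequality $\int G^2\le(4/\pi^2)\int g^2$.

### 4.3. Description of the algorithm

The algorithm is divided into *stages*. A stage has a depth $i$ and, for each $j\le i$, a working value $Q_j$, an intended population $\nu_j$ and a quota. It uses rounded phases with
$$R_0=\nu_1,\qquad R_j=\frac{\nu_{j+1}}{\nu_jQ_j}\ \ (1\le j<i),\qquad R_j=0\ \ (j\ge i),$$
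so that
$$\mu_j=\nu_j\prod_{l<j}\frac{P_l}{Q_l},\qquad j\le i. \tag{4.3}$$
The same phase is repeated until the number of trials of each rank, counted from the start of the algorithm, has reached its quota.

For $\varepsilon\in(0,1)$ put
$$A_\varepsilon=\frac{2}{2-\varepsilon}\cdot\frac{\varepsilon}{1-e^{-\varepsilon}}\Big(A+2\varepsilon\,\frac{\max A}{\int G}\Big)\ \ge A,$$
and fix $\varepsilon$ so small that $(1+\varepsilon)\int A_\varepsilon<c$. Let
$$\ell=\Big\lfloor\frac{(2-\varepsilon)\log n}{\lambda}\Big\rfloor,\qquad H=n^{2-\varepsilon/4},\qquad m'=\lceil n^{\varepsilon/2}\rceil,\qquad m''=\lceil n^{3/2}\rceil .$$
Put $i_s=\min(s\ell,n)$ for $s\ge0$, $i_{-1}=0$, and $y_s=i_{s-2}/n$.

**Learning stages.** For $s=1,\dots,\lceil n/\ell\rceil+1$, run the following stage of depth $i_s$.

| Ranks | $Q_j$ | $\nu_j$ | Quota |
|---|---|---|---|
| old: $j\le i_{s-2}$ | $Q_j(m'')$ | $\dfrac{\varepsilon\sigma n}{2}\cdot\dfrac{G(y_s)+2\varepsilon}{g(j/n)+\varepsilon}$ | $m''$ (already met) |
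| recent: $i_{s-2}<j\le i_{s-1}$ | $Q_j(m')$ | $H$ | $m''$ |
| new: $i_{s-1}<j\le i_s$ | $b$ | $H$ | $m'$ |

**Final stage.** Let $T_j'$ be the number of trials of rank $j$ made so far, and let $m_j=\lceil A_\varepsilon(j/n)\Gamma_n/n\rceil$. Run the stage of depth $n$ with $Q_j=Q_j(m'')$, $\nu_j=(m_j-T_j')_++\varepsilon m_j$ and quotas $m_j$. Return
$$\hat P=\prod_{j=1}^n\bar P_j(m_j).$$

## 5. Few phases and interrupted phases

Fix $\delta\in(0,1)$. Let $C_{n,k}$ be the infimum of the budgets of algorithms that use at most $k$ phases and have risk at most $\delta$.

**Theorem 5.1.** *For each $\varepsilon\in(0,1)$ there are $\kappa_1,\kappa_2>0$ such that, for all large $n$ and all $1\le k\le(1-\varepsilon)n$,*
$$\kappa_1\,k\,(b/a)^{(1-\varepsilon)n/k}\le C_{n,k}\le\kappa_2\,n^5\,(b/a)^{n/k}.$$
*In particular, $\log C_{n,k}\sim\lambda n/k$ if $k=o(n/\log n)$, and a polynomial budget is possible exactly when $k$ is at least of order $n/\log n$.*

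In practice one would abandon a phase whose population explodes. Call an algorithm *interruptible* if it may end a phase at any moment and pay only for the trials actually run. The ranks are still treated in order, so rank $j+1$ begins only after all $K_j$ trials of rank $j$. Here we also assume that
$$\operatorname{var}(K_j\mid\text{everything that precedes the draw})\le R_{j-1}Z_{j-1}. \tag{5.1}$$
This holds for rounded phases, for independent rounding at each particle, and for Poisson splitting.

**Theorem 5.2.** *There is $\kappa_3=\kappa_3(a,b,\delta)>0$ such that, for large $n$, every interruptible algorithm satisfying (5.1) with risk at most $\delta$ needs a budget of at least $\kappa_3n^3/\log n$.*

By Theorem 4.3 this order is exact.

*Proof of Theorems 5.1 and 5.2.* See Appendix D.

## 6. Conclusion

When the levels are numerous, the gain from adding phases to the algorithm of [12] is large but limited. The worst-case budget falls from $(b/a)^{(1+o(1))n/2}$ with two phases to the order $n^3/\log n$, and no further. Once the budget reaches $(4/\pi^2)\Gamma_n$, learning causes no first-order loss in the worst case. To obtain the order $n^2$ one must leave the model, for instance by restarting from stored particles or by controlling the population within a run.

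Our results are asymptotic and concern fixed thresholds, unit costs, and transitions that do not depend on the entry point. The exact constants for interruptible algorithms remain open.

## Appendix A. Proofs of Lemmas 3.1–3.3

**Proof of Lemma 3.1.** If $\mu_j=0$ for some $j\le i$, then $Z_i=0$ almost surely. Otherwise put $z_0=1$, $z_j=\mathbb EZ_j=\mu_jP_j$, $q_j=1-P_j$ and $\psi_j(\theta)=-\log(q_j+P_je^{-\theta})$. For $\theta\ge0$,
$$\psi_j'(\theta)=\frac{P_j}{P_j+q_je^\theta}\le\frac{P_j}{(1+q_j\theta/2)^2},\qquad\text{so}\qquad \psi_j(\theta)\le\frac{P_j\theta}{1+q_j\theta/2}.$$
Given $\theta_i>0$, define $\theta_{j-1}=R_{j-1}\psi_j(\theta_j)$ and $x_j=\theta_jz_j$. Then $x_{j-1}=\mu_j\psi_j(\theta_j)$, whence
$$\frac1{x_{j-1}}\ge\frac1{x_j}+\frac{\sigma_j}{2\mu_j}. \tag{A.1}$$
By (2.2) and Jensen's inequality,
$$\mathbb Ee^{-\theta_jZ_j}=\mathbb Ee^{-\psi_j(\theta_j)K_j}\ge\mathbb Ee^{-\theta_{j-1}Z_{j-1}} .$$
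Thus $1-\mathbb Ee^{-\theta_iZ_i}\le x_0\le2/\sum_{j\le i}(\sigma_j/\mu_j)$. Letting $\theta_i\to\infty$ gives (3.1), and (3.2) follows by the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 3.2.** The sequence $1,K_1/\mu_1,Z_1/z_1,K_2/\mu_2,\dots$ is a martingale. The rounding at rank $j$ adds at most $1/(4\mu_j^2)$ to its variance, and the trials add $\sigma_j/\mu_j$. Part 1 follows from the Cauchy–Schwarz inequality and Doob's maximal inequality.

For part 2, fix $x>0$ and use the recursion above with $x_i=x$. By (A.1), $x_j\le x$, so $\theta_j=O(1/n)$ for $1\le j\le i$. Since $1/\psi_j(\theta)=1/(P_j\theta)+\sigma_j/2+O(\theta)$, (A.1) is an equality up to $O(n^{-2})$. Hence
$$1/x_0\le1/x+1/\varepsilon+O(1/n).$$
By Hoeffding's lemma, a centered variable $V$ confined to an interval of length 1 satisfies $\mathbb Ee^{-\phi V}\le e^{\phi^2/8}$. Applying this to each rounding error gives $\mathbb Ee^{-xZ_i/z_i}\le e^{-x_0+O(1/n)}$. Therefore
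$$\mathbb P\Big(\frac{Z_i}{z_i}\ge\frac1{\log n}\Big)\ge1-\mathbb Ee^{-xZ_i/z_i}-\frac x{\log n}\ge1-\exp\Big(-\frac1{1/x+1/\varepsilon}\Big)-o(1).$$
Let $x\to\infty$. ∎

**Proof of Lemma 3.3.** On $[0,1]$, the function $y\mapsto\log(y\vee a/2)$ is $(2/a)$-Lipschitz and differs from its tangent at $P_l$ by $O((y-P_l)^2)$. So each partial sum in the definition of $\Delta$ has mean $O(n^{-\beta})$, and one outcome of rank $l$ changes it by at most $2/(am_l)$.

McDiarmid's inequality [15] states that a function of independent variables, which changes by at most $d_r$ with its $r$th argument, deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum d_r^2)$. For large $n$ and $t\ge1/\log n$, we obtain
$$\mathbb P(\Delta>t)\le2n\exp(-a^2n^\beta t^2/8).$$
Integrating this bound proves the lemma. ∎

## Appendix B. Proof of Theorem 4.1

Let $D$ be the highest rank ever tried, and let $h=\lceil\sqrt n\rceil$.

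**Step 1: almost all ranks must be visited.** We claim that if the risk is $\rho\le1$, then for every $P$,
$$\mathbb P_P(D>n-h)\ge1-\rho-8(a/b)^h. \tag{B.1}$$
Let $B=\{D\le n-h\}$. Let $P^a$ and $P^b$ be obtained from $P$ by setting its last $h$ coordinates to $a$ and to $b$. Their products satisfy $p^a=(a/b)^hp^b$. The law of $(\mathbf 1_B,\hat P\mathbf 1_B)$ is the same under $P$, $P^a$ and $P^b$.

The risk bound at $P^a$ gives $\|\hat P\mathbf 1_B\|_2\le2p^a$. The risk bound at $P^b$ then gives
$$\sqrt\rho\ge\|(\hat P/p^b-1)\mathbf 1_B\|_2\ge\sqrt{\mathbb P(B)}-2(a/b)^h,$$
and (B.1) follows.

**Step 2: a random environment in which long advances are expensive.** Fix an integer $\ell\ge1$, a number $\omega\in(0,1)$ and base values $a_j\in[a,b]$. Let $\xi_1,\dots,\xi_n$ be i.i.d. Bernoulli$(\omega)$, with $\xi_l=0$ for $l\le0$. Put
$$P_j=b\ \text{ if }\xi_l=1\text{ for some }l\in(j-\ell,j],\qquad P_j=a_j\ \text{ otherwise}.$$
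Expectations now include $\xi$. Call rank $j$ *clean* if $\xi_l=0$ for all $l\in(j-2\ell,j]$. In that case the $P_l$ with $j-\ell\le l\le j$ have their base values.

Let $D_t$ be the highest rank tried in the first $t$ phases, with $D_0=0$. Phase $t$ *discovers* the ranks in $(D_{t-1},D_t]$. Such a rank $j$ is *near* if $j\le D_{t-1}+\ell$, and *far* otherwise. Let $X$ be the number of ranks that are not clean, and $Y$ the number of clean far ranks. For an algorithm with budget $C$, we claim that
$$\mathbb EX\le2\ell\omega n,\qquad \mathbb EY\le\frac C{\omega\Lambda},\qquad\text{where }\Lambda=\Big(\frac b{\max_ja_j}\Big)^{\ell}. \tag{B.2}$$
The first bound is a union bound.

For the second, suppose that phase $t$ is run. Let $\mathcal F_t$ be the record at its start, including its splitting numbers, and let $\mu_j^{(t)}$ be its means (2.3). The likelihood of the record depends on $\xi$ only through $\xi_1,\dots,\xi_{D_{t-1}}$.

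Take $j>D_{t-1}+\ell$ and a configuration $\xi$ for which $j$ is clean. Change $\xi_{j-\ell}$ from 0 to 1. This map is injective and multiplies the posterior probability by $\omega/(1-\omega)$. It raises $P_{j-\ell},\dots,P_{j-1}$ to $b$, so it multiplies $\mu_j^{(t)}$ by at least $\Lambda$. Hence, by Markov's inequality,
$$\mathbb P(j\text{ is clean and phase }t\text{ tries rank }j\mid\mathcal F_t)\le\mathbb E\big(\mu_j^{(t)}\mathbf 1_{j\text{ clean}}\mid\mathcal F_t\big)\le\frac{\mathbb E(\mu_j^{(t)}\mid\mathcal F_t)}{\omega\Lambda}.$$
Sum over these $j$ and over the phases that are run. Since $\mathbb E\sum_{t,j}\mu_j^{(t)}\le C$, this proves (B.2).

**Step 3: the cost of the near ranks.** Take $C=c\Gamma_n$ and
$$\ell=\Big\lceil\frac{2\log n+3\log\log n}{\lambda}\Big\rceil,\qquad\omega=\frac1{\log^2n},\qquad a\le a_j\le ae^{1/n}.$$
Then $\Lambda\ge e^{-1}n^2\log^3n$ for large $n$, so $\mathbb E(X+Y)=o(n)$.

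Let $g\ge0$ be continuous and put $W_d=\sum_{j\le d}g(j/n)\sqrt{\sigma_j}$, with $W_d=0$ for $d\le0$. Phase $t$ can discover a rank only if $Z_{D_{t-1}}\ge1$ in that phase. Apply (3.2) conditionally on $\mathcal F_t$ and $\xi$, and sum over $t$:
$$\sum_jg(j/n)^2\,\mathbb ET_j\ \ge\ \frac12\,\mathbb E\sum_tW_{D_{t-1}}^2\mathbf 1_{D_t>D_{t-1}}\ \ge\ \frac1{2\ell}\,\mathbb E\sum_{j\text{ near}}W_{j-\ell}^2 .$$
The last inequality holds because a phase discovers at most $\ell$ near ranks, each with $j-\ell\le D_{t-1}$.

At clean ranks, $\sigma_j=\sigma+O(1/n)$. Therefore
$$W_{j-\ell}^2=\sigma n^2G(j/n)^2+O(nX)+o(n^2).$$
On $\{D>n-h\}$, all but at most $h+X+Y$ ranks are near. We may assume that $\rho_n\le1$. Using (B.1) and $\sigma n^3/(2\ell)\sim\Gamma_n$, we get
$$\sum_jg(j/n)^2\,\mathbb ET_j\ \ge\ \Gamma_n\Big((1-\rho_n)\int G^2-o(1)\Big), \tag{B.3}$$
uniformly in the base values. For $g\equiv1$ this gives $c\ge(1-\rho_n)/3-o(1)$, which is part 1.

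**Step 4: the information left for estimation.** We use the van Trees argument (see [5]), written out for the relative loss. If the lower limit in part 2 is infinite there is nothing to prove. Passing to a subsequence that attains it, we may thus assume that $\rho_n\to0$.

Let $\theta$ be independent of $\xi$, with density $w(\theta)=2\sin^2(\pi\theta)$ on $[0,1]$, and take $a_j=a\exp(\theta f(j/n)/n)$. Expectations now include $\theta$ as well. Since $f^2=1-g^2$, (B.3) gives
$$\sum_jf(j/n)^2\,\mathbb ET_j\le\Gamma_n\Big(c-\int G^2+o(1)\Big). \tag{B.4}$$

Let $\mathcal J$ be the set of ranks at which $\xi$ leaves the base value. Then
$$F:=\partial_\theta\log p_n=\frac1n\sum_{j\in\mathcal J}f(j/n)$$
lies in $[0,1]$, and $\mathbb EF\to\int f$. Let $S_j$ be the total number of successes of rank $j$. The complete record has likelihood $\mathcal L=\prod_jP_j^{S_j}(1-P_j)^{T_j-S_j}$ with respect to a measure that does not depend on $P$. Put
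$$\Psi=\partial_\theta\log(w\mathcal L)=\frac{w'}w+\sum_{j\in\mathcal J}\frac{f(j/n)}n\cdot\frac{S_j-P_jT_j}{1-P_j}.$$
Given $(\theta,\xi)$, the last sum is a martingale indexed by the trials. It has bounded increments and is stopped at an integrable time. Its conditional mean is therefore 0, and its conditional variance is $\sum_{j\in\mathcal J}f(j/n)^2\,\mathbb E(T_j\mid\theta,\xi)/(n^2\sigma_j)$. Since $\int w'^2/w<\infty$ and $\Gamma_n/n^2\to\infty$, (B.4) yields
$$\mathbb E\Psi^2\le\frac{\Gamma_n}{\sigma n^2}\Big(c-\int G^2+o(1)\Big).$$

For each record and each $\xi$, integrate by parts in $\theta$. The boundary terms vanish because $w(0)=w(1)=0$. Fubini's theorem applies because $\hat P/p_n$ and $\Psi$ are square integrable. We obtain
$$\mathbb E\big[(\hat P/p_n-1)\Psi\big]=\mathbb E\big[F\hat P/p_n\big]=\mathbb EF+O(\sqrt{\rho_n})\to\int f .$$
The Cauchy–Schwarz inequality gives $\rho_n\,\mathbb E\Psi^2\ge(\int f)^2-o(1)$, which is part 2. ∎

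## Appendix C. Proof of Theorem 4.2

Fix $P$. For each stage, let $\Delta$ be the quantity of Lemma 3.3, formed with the ranks whose working values are estimates. That lemma applies with $\beta=\varepsilon/3$, since $n/m''+\ell/m'\le n^{-\varepsilon/3}$ for large $n$. Call the stage *good* if $\Delta\le1/\log n$, and *bad* otherwise. For fixed $P$, this is determined at the start of the stage.

By (4.3), $\mu_j/\nu_j\in[e^{-\Delta},e^\Delta]$ except at new ranks. At new ranks, $(a/b)^\ell\ge n^{\varepsilon-2}$ gives
$$n^{3\varepsilon/4}e^{-\Delta}\le\mu_j\le He^\Delta. \tag{C.1}$$
Given the past, we regard the phases of a stage as the first terms of an infinite i.i.d. sequence.

**Bad stages.** For large $n$, every stage has quotas at most $n^2$ and satisfies $e^{-\Delta}\le\mu_j\le n^2e^\Delta$ up to its depth. By Lemma 3.2(1), the mean waiting time for a phase that tries all these ranks is $O(ne^{2\Delta})$. So every stage ends almost surely. Conditionally on the past, it uses on average $O(n^3e^{2\Delta})$ phases and $O(n^6e^{3\Delta})$ trials.

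There are $O(n)$ stages. By Lemma 3.3, the bad ones contribute $o(1)$ to the mean cost and to the mean number of phases.

**Good learning stages.** At old ranks $\mu_j$ is of exact order $n$, and for large $n$,
$$\sum_{j\le i_{s-2}}\frac{\sigma_j}{2\mu_j}\le\frac{e^{1/\log n}}\varepsilon\cdot\frac{G(y_s)+\varepsilon+o(1)}{G(y_s)+2\varepsilon}\le\frac1\varepsilon .$$
By Lemma 3.2(2), $Z_{i_{s-2}}\ge\mathbb EZ_{i_{s-2}}/\log n$ with probability at least $1-e^{-\varepsilon}-o(1)$. This is trivial if $i_{s-2}=0$.

Given such a value of $Z_{i_{s-2}}$, the rest of the phase is a rounded phase on at most $2\ell$ ranks, with means at least $\mu_j/\log n$. By (C.1) and $H\ge n^{7/4}$, these means are at least twice the quotas, and the corresponding $v$ is $O(n^{-3\varepsilon/4}\log^2n)$. By Lemma 3.2(1), the phase then meets all the quotas on its own with probability $1-o(1)$.

The stage therefore ends no later than a geometric stopping time $J$ with parameter at least $1-e^{-\varepsilon}-o(1)$. Let $V_{s,j}$ be the number of trials of rank $j$ in stage $s$ if that stage is good, and $0$ otherwise. Write $\mathbb E_s$ for expectation given the past at the start of the stage. Wald's first identity gives
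$$\mathbb E_sV_{s,j}\le(1+o(1))\,\frac{\nu_j}{1-e^{-\varepsilon}}. \tag{C.2}$$
If $j$ is old, then $\operatorname{var}K_j=O(n^2)$ by Lemma 3.2(1). Wald's second identity then gives
$$\mathbb E_sV_{s,j}^2\le2\mu_j^2\,\mathbb E_sJ^2+2\operatorname{var}(K_j)\,\mathbb E_sJ=O(n^2). \tag{C.3}$$

**Total learning effort at one rank.** Let $x=j/n$. Rank $j$ is old in the stages with $y_s\ge x$, and these $y_s$ have spacing $\ell/n$. By (C.2), the sum of $\mathbb E_sV_{s,j}$ over these stages is at most
$$\frac{\sigma n^2}{2\ell}\cdot\frac\varepsilon{1-e^{-\varepsilon}}\left(\frac{\int_x^1(G+2\varepsilon)}{g(x)+\varepsilon}+o(1)\right).$$
Since $G$ is increasing, (4.1) implies that $g(x)\max A\ge(1-x)\int G$. Using (4.1) again, the fraction in parentheses is at most $A(x)+2\varepsilon\max A/\int G$. Moreover,
$$\frac{\sigma n^2}{2\ell}\sim\frac2{2-\varepsilon}\cdot\frac{\Gamma_n}n .$$
So this sum is at most $m_j+o(\Gamma_n/n)$, with a deterministic error term.

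By (C.3), the sum of the martingale differences $V_{s,j}-\mathbb E_sV_{s,j}$ over the same stages has variance $O(n^3)$. Rank $j$ is new once and recent once, which adds $O(H)$ trials on average. Both $n^{3/2}$ and $H$ are $o(\Gamma_n/n)$. Including the bad stages, we obtain
$$\mathbb E(T_j'-m_j)_+=o(\Gamma_n/n),\quad\text{uniformly in }j. \tag{C.4}$$

**Final stage.** Suppose that it is good. Since $\nu_j\ge\varepsilon m_j$, we have $v=O(\log n/n)$. Also $(m_j-T_j')_+\le\nu_j/(1+\varepsilon)$. By Lemma 3.2(1) with $t=\varepsilon/4$, one phase meets all the quotas with probability $1-o(1)$. The conditional mean cost of the stage is thus at most $(1+o(1))\sum_j\nu_j$.

Since $T_j'+(m_j-T_j')_+=m_j+(T_j'-m_j)_+$, (C.4) shows that the total mean cost is at most
$$(1+\varepsilon+o(1))\sum_jm_j=(1+\varepsilon+o(1))\,\Gamma_n\int A_\varepsilon .$$
This is less than $c\Gamma_n$ for large $n$. Each good stage uses $O(1)$ phases on average, so the mean number of phases is $O(n/\log n)$.

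**The estimate.** The $m_j$ are deterministic and all the quotas are met almost surely. The factors $\bar P_j(m_j)$ are therefore observed, independent and unbiased. Hence $\mathbb E\hat P=p_n$ and
$$\frac{\operatorname{var}\hat P}{p_n^2}=\prod_j\Big(1+\frac{\sigma_j}{m_j}\Big)-1\le(1+o(1))\,\frac{\sigma n^2}{\Gamma_n}\int\frac1A .\qquad∎$$

## Appendix D. Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** For the lower bound, use Step 2 of Appendix B with
$$a_j=a,\qquad\ell=\lfloor(1-\varepsilon)n/k\rfloor,\qquad\omega=\varepsilon(1-\delta)/(8\ell).$$
At most $k\ell\le(1-\varepsilon)n$ ranks are near, so $X+Y\ge\varepsilon n-h$ on $\{D>n-h\}$. By (B.2), $\mathbb EX\le\varepsilon(1-\delta)n/4$. Together with (B.1), this gives $\mathbb EY\ge\varepsilon(1-\delta)n/2$ for large $n$. The second bound in (B.2) now yields
$$C\ge\frac{\varepsilon^2(1-\delta)^2}{16}\cdot\frac n\ell\cdot(b/a)^\ell,$$
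and $n/\ell\ge k$.

For the upper bound, let $\ell=\lceil n/k\rceil$, $m=n^3$ and $i_s=\min(s\ell,n)$. For $s=1,\dots,k$, run one rounded phase of depth $i_s$ as in (4.3). Take $\nu_j=4m$, with $Q_j=Q_j(m)$ for $j\le i_{s-1}$ and $Q_j=a$ otherwise. If $K_j<m$ for some $j\le i_s$, stop and return $0$. If this never happens, return $\prod_j\bar P_j(m)$.

Here $4me^{-\Delta}\le\mu_j\le4me^\Delta(b/a)^\ell$. By Lemma 3.3, the mean cost is $O(knm(b/a)^\ell)$, which is $O(n^5(b/a)^{n/k})$. By Lemmas 3.2(1) and 3.3, the probability of an early stop is $O(kn/m)$. The risk is at most this probability plus $(1+\sigma/m)^n-1$, so it tends to 0. ∎

**Proof of Theorem 5.2.** Say that a phase *passes* rank $j$ if it runs all its $K_j$ trials and $Z_j\ge1$. If a phase is abandoned, we continue it fictitiously as a rounded phase. The continued phase satisfies (2.2) and (5.1). Put
$$v_0=\frac{4b}{1-b},\qquad\kappa=\frac1{4\big(1+(\sigma+1)v_0\big)} .$$

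*A dichotomy.* Consider a window of $m$ consecutive ranks. Condition on $P$ and on the past at the start of the window, either before or after its first $K_j$ is drawn. Let $\mu_j$ be the conditional means in the continued phase, and let $v=\sum1/\mu_j$ over the window.

(i) If $v\ge v_0$, then (3.1) and $\sigma_j\ge(1-b)/b$ show that the window is passed with probability at most $1/2$.

(ii) If $v<v_0$, then (5.1) and the martingale computation of Lemma 3.2 give $\mathbb E(K_j/\mu_j)^2\le1+(\sigma+1)v_0$. The Minkowski and Paley–Zygmund inequalities show that $\sum K_j\ge\frac12\sum\mu_j$ with probability at least $\kappa$. Moreover, $\sum\mu_j\ge m^2/v_0$.

In both cases, the probability of passing the window at a cost below $m^2/(2v_0)$ is at most $1-\kappa$.

*The cost of an arrival.* Let $i=\lfloor n/2\rfloor$. Given $P$ and the earlier phases, let $u_j$ be the probability that the current phase passes rank $j$. We show that its mean cost is at least $\kappa'i^2u_i$, where $\kappa'>0$ depends only on $a$ and $b$.

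Put $q=\sqrt{1-\kappa/2}$. If $u_{j+m}\ge q^2u_j$, the dichotomy shows that the window $(j,j+m]$ has mean cost at least $\kappa u_jm^2/(4v_0)$. Lay out adjacent windows backwards from $i$, with lengths
$$m_r=\lfloor(1-q)q^ri/2\rfloor,\qquad 0\le r<r^*,$$
where $r^*$ is the first index at which this length is 0. Their total length is at most $i/2$.

Suppose that window $r$ is the first to satisfy $u_{j+m}\ge q^2u_j$. At its left end, $u_j\ge q^{-2r}u_i$. Since $m_r\ge(1-q)q^ri/4$, the claim follows. If no window satisfies the inequality, then at the left end of the last one,
$$u_j\ge q^{-2r^*}u_i\ge\big((1-q)i/2\big)^2u_i .$$
Here $j\ge1$, so the mean cost is at least $u_j$, and the claim follows again.

*The number of arrivals.* We may assume that the budget is at most $n^3$. Place in $(i,n-h]$ as many disjoint blocks of $\ell=\lceil5\log n/\lambda\rceil$ consecutive ranks as possible. Independently for each block, set all its $P_j$ to $a$ or all to $b$, with equal probabilities. Set the other $P_j$ to $a$.

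Consider the moment just before the first trial ever made in a block. The type of the block is then independent of the record. Compute $v$ as if the type were $a$.

If $v\ge v_0$, case (i) applies when the type is $a$. If $v<v_0$, case (ii) applies when the type is $b$, and the last mean is then at least $(b/a)^{\ell-1}/v_0\ge2n^4$. So, with conditional probability at least $\kappa/2$, the phase that opens the block either fails to pass it or spends at least $n^4$ trials in it.

The proof of (B.1) applies unchanged to interruptible algorithms. Thus all the blocks are opened with probability at least $1-\delta-o(1)$. The mean number of blocks that receive $n^4$ trials or more is at most $1/n$. Hence the mean number of blocks that are opened but not passed by the opening phase is at least a positive constant times $n/\log n$.

These blocks are opened by distinct phases, each of which has passed rank $i$. Summing the bound $\kappa'i^2u_i$ over the phases completes the proof. ∎
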